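\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\St}{St}
\DeclareMathOperator{\BDiag}{BlockDiag}
\DeclareMathOperator{\clip}{clip}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\E}{\mathbb{E}}
\spnewtheorem{assumption}{Assumption}{\bfseries}{\itshape}

\begin{document}

\title{Synchronization SDPs with Block-Diagonal Constraints in Nearly Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Semidefinite programs (SDPs) with block-diagonal constraints are the standard
relaxation for synchronization, and in practice they are solved by low-rank
methods such as block-coordinate minimization (BCM). Tian, Khosoussi and How
bounded the time BCM needs to approach a first-order critical point. Known
bounds for approaching the SDP optimum either allow an error proportional to
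the total edge weight, or deteriorate with the size or spectral gap of the
graph. We give a low-rank method with neither defect. On every weighted graph
and for arbitrary orthogonal measurements, it minimizes the relaxed residual to
within a factor $1+\epsilon$ in nearly linear time. If the relaxation is tight
and its certificate is spectrally comparable to the graph Laplacian, the method
reaches the global optimum to accuracy $\delta$, from any starting point, in
nearly linear time with polylogarithmic dependence on $1/\delta$. As a
consequence, the two-community stochastic block model can be recovered exactly
in nearly linear time, down to the information-theoretic threshold and against
an arbitrary monotone adversary.
\end{abstract}

\subsection*{Notations and Preliminaries}
The block size $d$ is fixed, and constants $C,c,O(\cdot)$ may depend on it.
Vectors are rows. A matrix with $dn$ columns is split into blocks
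$W=[W_1\ \cdots\ W_n]$, and $\norm{W}_\infty\triangleq\max_i\norm{W_i}_2$. We
write $X_{[i,j]}$ for the $d\times d$ blocks of a square matrix, and
$\St(d,r)\triangleq\{Y\in\mathbb R^{r\times d}:Y^\top Y=I_d\}$. For
$N\succeq0$, let $\langle V,W\rangle_N\triangleq\tr(VNW^\top)$, with seminorm
$\norm{\cdot}_N$. For symmetric $M$ and $N\succ0$, let
$\rho(M,N)\triangleq\norm{N^{-1/2}MN^{-1/2}}_2$.

Consider a graph on $[n]$, $n\ge2$, with oriented edge set $\mathcal E$
(parallel edges are allowed) and weights $w_{ij}>0$. Put
$m\triangleq n+|\mathcal E|$. A \emph{connection} $R$ assigns a matrix
$R_{ij}\in\mathrm O(d)$ to each edge. Its Laplacian $L_R$ is defined by
\[
\norm{W}_{L_R}^2=\sum_{(i,j)\in\mathcal E}w_{ij}\norm{W_iR_{ij}-W_j}_F^2 .
\]
For $u\in\mathbb R^n_{\ge0}$, let $D_u\triangleq\mathrm{diag}(u)\otimes I_d$.

Time means the number of real arithmetic operations, where a Gaussian sample or
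a $d\times d$ SVD counts as one operation. The time to multiply a vector by $M$
is denoted $T_M$. We use the randomized solver of Kyng et al.\
\cite[Theorem~1.2]{KLPSS}: given $N=L_R+D_u\succ0$, a vector $h$ and
$\zeta\in(0,\frac12)$, it finds $x$ with
$\norm{x-hN^{-1}}_N\le\zeta\norm{hN^{-1}}_N$ in time
$m(\log m)^{O(1)}\log(1/\zeta)$. Its failure probability decays exponentially
if we repeat it and keep the $x$ with the least $\norm x_N^2-2xh^\top$.

\section{Problem Formulation}
We study the following SDP and its Burer-Monteiro factorization \cite{BM}.

\begin{problem}[SDP]\label{prob:sdp}
Given a symmetric $Q\in\mathbb R^{dn\times dn}$, minimize $\tr(QX)$ subject to
$X\succeq0$ and $X_{[i,i]}=I_d$ for all $i\in[n]$. The optimal value is denoted
$F^\star$.
\end{problem}

\begin{problem}[rank-restricted SDP]\label{prob:bm}
Minimize $F(Y)\triangleq\tr(QY^\top Y)$ subject to $Y\in\St(d,r)^n$.
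\end{problem}

Each $Y\in\St(d,r)^n$ determines multipliers and a candidate certificate,
\[
\Lambda_i(Y)\triangleq\tfrac12\big(Y_i^\top(YQ)_i+(YQ)_i^\top Y_i\big),\qquad
S(Y)\triangleq Q-\BDiag(\Lambda_i(Y)).
\]
The matrix $S(Y)$ does not change when a symmetric block-diagonal matrix is
added to $Q$. Every feasible $X$ satisfies
\begin{equation}\label{eq:gap}
\tr(S(Y)X)=\tr(QX)-F(Y),
\end{equation}
so $S(Y)\succeq0$ proves that $Y^\top Y$ is optimal.

The main application is synchronization \cite{Boumal,SESync}, in which $Q=L_R$
and the $R_{ij}$ are measured relative rotations. Two features make these
instances difficult for the existing theory. The optimal residual can be a tiny
fraction of the total edge weight, so additive guarantees say little. Also, the
graphs often have large diameter, so the positive eigenvalues of the optimal
certificate are spread over a range polynomial in $n$. We therefore measure
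conditioning against the graph.

\begin{assumption}\label{ass}
A weighted graph and a number $\kappa\ge1$ are given. There exist a connection
$R$ on the graph and a symmetric block-diagonal matrix $\Theta$ such that
\[
L_R\preceq K\preceq\kappa L_R,\qquad K\triangleq Q-\Theta .
\]
Neither $R$ nor $\Theta$ is given. We write
$f(Y)\triangleq\norm Y_K^2=F(Y)-\tr\Theta$ and
$f^\star\triangleq F^\star-\tr\Theta\ge0$.
\end{assumption}

Our main theorem minimizes $f$ to \emph{relative} accuracy in nearly linear
time. It has two principal uses. For any synchronization instance, we may take
$\Theta=0$ and $\kappa=1$, and then $f$ is the residual. For a tight relaxation
with solution $Z\in\mathrm O(d)^n$, we may try $K=S(Z)$ and
$R_{ij}=Z_i^\top Z_j$. Then $f^\star=0$, and relative accuracy becomes linear
convergence to the global optimum. In this second use $R$ and $\Theta$ are the
primal and dual solutions, so the algorithm must work without them.

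\begin{remark}
Assumption~\ref{ass} can be met for every $Q$. Take $Q_{[i,i]}=0$ without loss
of generality. For each nonzero block with $i<j$, use two edges of weight
$\norm{Q_{[i,j]}}_2$, carrying $I_d$ and $-I_d$. Then $L_R=2D_v$ with
$v_i=\sum_j\norm{Q_{[i,j]}}_2$, and $\Theta=-3D_v$ gives $\kappa=2$. This
choice yields the familiar additive error
$O(\epsilon\sum_{i\ne j}\norm{Q_{[i,j]}}_2)$.
\end{remark}

Tian, Khosoussi and How \cite{TKH}, extending Erdogdu et al.\ \cite{EOPV},
proved that BCM approaches first-order criticality for Problem~\ref{prob:bm} at
a sublinear rate. For $d=1$, a damped version converges almost surely to an
optimum for generic $Q$ and large enough rank, with no global rate \cite{WCK}.
Second-order steps give additive guarantees \cite{MMMO,EOPV}. So do the nearly
linear time multiplicative-weights solvers for $d=1$ \cite{AK,LP}. Linear rates
are known under quadratic growth, with a dependence on the growth constant
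\cite{EOPV}; see also \cite{LHXGY}. They are also known in dense random models
\cite{ZB}, and locally with Laplacian preconditioning \cite{TH}. Spurious local
minima are excluded when the noise is small compared with the algebraic
connectivity \cite{MB}, or when the certificate has a small condition number in
the ordinary sense \cite{EW,Ling}. We know of no earlier global, nearly linear
time bound for high accuracy that is free of the spectral gap of the graph.

\section{Algorithm}
The method appends one row to $Y$ at a time, as in the Riemannian staircase
\cite{JBAS,Boumal}. For a vector $g$, define $Y\oplus g\in\St(d,r+1)^n$ by
\[
(Y\oplus g)_i\triangleq\begin{bmatrix}Y_i\\ g_i\end{bmatrix}
(I_d+g_i^\top g_i)^{-1/2}.
\]
Each block is a polar factor, as in a BCM update. The usual staircase takes for
$g$ a bottom eigenvector of $S(Y)$. Such a vector may be concentrated on a few
blocks, in which case the step improves only a small part of the graph. We use
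a \emph{flat} vector, meaning one with small $\norm g_\infty$. It is computed
together with a preconditioner by the procedure \textsc{Flat} described below.

Algorithm~\ref{alg:main} takes accuracies $\epsilon\in(0,1]$ and
$\delta\in(0,E_0)$, where $E_0\ge f(Y^0)$. The value
$E_0=4d\kappa\sum w_{ij}$ is always valid. With $C_0,C_1\ge1$ the constants of
Lemmas~\ref{lem:step} and~\ref{lem:flat}, and $C$ sufficiently large, set
\[
J=\Big\lceil\log_2\frac{E_0}\delta\Big\rceil,\qquad
\ell=C\log\frac{2m\kappa J}\epsilon,\qquad
b=88C_1\kappa\ell^2,\qquad
\gamma=\frac{\epsilon}{200\,d\,b}.
\]

\begin{algorithm}[h]
\caption{Flat staircase for Problem~\ref{prob:sdp}}\label{alg:main}
\begin{algorithmic}[1]
\State Start from any $Y=Y^0\in\St(d,d)^n$.
\For{$E=E_0,\ E_0/2,\ \dots,\ E_0/2^{J-1}$}
 \For{$\lceil2C_0\gamma^{-4}\rceil+1$ iterations}
  \State On each edge, choose $R^Y_{ij}\in\mathrm O(d)$ minimizing
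   $\norm{Y_iR^Y_{ij}-Y_j}_F$.
  \State $(u,h)\gets\textsc{Flat}(S(Y),L_{R^Y},E,\frac12)$, and
   $N\gets L_{R^Y}+D_u$.
  \State $(u',g)\gets\textsc{Flat}(N-S(Y)/b,\,N,\,\gamma E,\,\gamma)$.
  \State With $\sigma^2=\kappa\gamma^3E/(C_0b)$, replace $Y$ by
   $Y\oplus\sigma g$ if this lowers $F$.
  \State Optionally, perform BCM steps \cite{TKH}.
 \EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

The procedure $\textsc{Flat}(M,\bar N,B,\gamma)$ receives a symmetric matrix
$M$, a matrix of the form $\bar N=L_{\bar R}+D_{\bar u}$, a budget $B>0$ and an
accuracy $\gamma$. It adds diagonal weight to $\bar N$ wherever the dominant
generalized eigenvectors of $M$ are large. We do not show that these
eigenvectors ever become flat. Instead we find a window of rounds during which
they barely move, and in which each block is large only rarely. A robust mean
over that window is flat, and it is still almost an eigenvector. The
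parameters, for a small constant $c$, are
\begin{gather*}
\nu=c\gamma,\qquad q=\Big\lceil\frac1\nu\log\frac{4dn}\nu\Big\rceil,\qquad
\alpha=\frac1{2q+1},\qquad\theta=\frac{9\log 4n}{B},\\
p=\Big\lceil\frac{10\log 2n}{\log(1+\alpha)}\Big\rceil,\qquad
\eta=\frac{\nu^2}p,\qquad
t_{\max}=p\Big\lceil\frac{2q\log4n}\eta\Big\rceil .
\end{gather*}
The \emph{clipped mean} of $p$ vectors $z^t$ at level $\beta$ is obtained from
$g=0$ by $\lceil\log(1/\nu)\rceil$ iterations of
\begin{equation}\label{eq:clip}
g_i\gets g_i+\frac1p\sum_t\clip(z_i^t-g_i),\qquad i\in[n],
\end{equation}
where $\clip$ is the Euclidean projection onto the ball of radius $3\beta$.

\begin{algorithm}[h]
\caption{$\textsc{Flat}(M,\bar N,B,\gamma)$}\label{alg:flat}
\begin{algorithmic}[1]
\State Set $u_i^0=B/n$ for all $i$. Write $N_t=\bar N+D_{u^t}$.
\For{$t=0,\dots,t_{\max}$}
 \State Draw $O(\ell/\eta^2)$ fresh samples $z=\xi(MN_t^{-1})^q$ with
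  $\xi\sim\mathcal N(0,N_t^{-1})$.
 \State Let $\hat\Phi_t$ be the sample mean of $\norm z_{N_t}^2$. If it is
  zero, return $(u^t,0)$.
 \State Mark $i$ if the sample mean of $\norm{z_i}_2^2$ exceeds
  $\theta\hat\Phi_t$.
 \State Set $u_i^{t+1}=(1+\alpha)u_i^t$ if $i$ is marked, and $u_i^{t+1}=u_i^t$
  otherwise.
\EndFor
\State Choose $s\in\{0,p,\dots,t_{\max}-p\}$ minimizing
 $\hat\Phi_s/\hat\Phi_{s+p}$.
\State Set $s'=s+p$, $\hat\rho=(2\hat\Phi_{s'})^{1/2q}$ and
 $\beta^2=C\ell\theta\hat\Phi_{s'}$.
\For{each sign $\pm$ and $O(\ell)$ independent trials}
 \State Draw $\xi\sim\mathcal N(0,N_{s'}^{-1})$ and set
  $\xi'=\frac12\xi(I\pm MN_{s'}^{-1}/\hat\rho)$.
 \State Let $g$ be the clipped mean of $z^t=\xi'(MN_t^{-1})^q$, $s\le t<s'$.
 \State Normalize $g$ in $\norm\cdot_{N_s}$, and keep it if
  $\norm g_\infty^2\le C_1\ell^2/B$.
\EndFor
\State Return $u^s$ and the kept $g$ with the largest $|gMg^\top|$ ($g=0$ if
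 there is none).
\end{algorithmic}
\end{algorithm}

Several ingredients are borrowed. Raising the weights of violated coordinates
multiplicatively, and tracking a trace potential, comes from solvers for
positive SDPs \cite{PTZ,ALO}. For $\bar N=0$, the weights are an approximate
Grothendieck factorization of the kind computed in \cite{Tropp}.
Iteration~\eqref{eq:clip} is the centered clipping of \cite{KHJ}. The analysis
of the outer loop follows the pattern of conditional gradient methods
\cite{Hazan}.

\section{Global Convergence Analysis}
In this section, Assumption~\ref{ass} is in force wherever $f$ appears. We
first quantify the effect of appending a row. The error term involves the
current value of $f$, and not the total edge weight.

\begin{lemma}\label{lem:step}
Let $f(Y)\le E$, and define
$\omega(g)\triangleq\norm g_{L_R}^2/E+\norm g_\infty^2$. Then
$|gS(Y)g^\top|\le4\kappa\,\omega(g)E$. There is an absolute constant $C_0$ such
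that, whenever $\omega(g)\le\frac12$,
\[
f(Y\oplus g)\le f(Y)+gS(Y)g^\top+C_0\kappa\,\omega(g)^2E .
\]
\end{lemma}

The next lemma is the main technical step. It makes no assumption on $M$ beyond
symmetry.

\begin{lemma}\label{lem:flat}
Let $\gamma\in(0,\frac12]$ and $\ell\ge\log(2dm/\gamma)$.
Algorithm~\ref{alg:flat} can be run in time $(m+T_M)(\ell/\gamma)^{O(1)}$. With
probability at least $1-e^{-\ell}$, its output $(u,g)$ and the matrix
$N=\bar N+D_u\succ0$ satisfy
\[
\sum_iu_i\le2B,\quad\norm g_N\le1,\quad
\norm g_\infty^2\le\frac{C_1\ell^2}B,\quad
|gMg^\top|\ge(1-\gamma)\rho(M,N).
\]
\end{lemma}

By Lemma~\ref{lem:step}, no flat vector can have a large value of
$|gS(Y)g^\top|$. The first call to \textsc{Flat} must therefore return a matrix
$N$ that dominates $S(Y)$ up to the factor $b$. This is how the algorithm
avoids knowing $R$. The second call then finds a descent direction.

\begin{lemma}\label{lem:descent}
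Suppose that an iteration of Algorithm~\ref{alg:main} starts with
$f^\star+\epsilon E/4<f(Y)\le E$, and that both calls to \textsc{Flat} succeed.
Then the iteration lowers $f$ by at least $\gamma^4E/(2C_0)$.
\end{lemma}

These lemmas give the main result.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, with probability at least $1-1/m$,
Algorithm~\ref{alg:main} returns $Y\in\St(d,r)^n$ with
\[
f(Y)\le\max\{(1+\epsilon)f^\star,\ \delta\}.
\]
The rank is $r\le J(\kappa\ell/\epsilon)^{O(1)}$. Not counting optional BCM
steps, the running time is $(m+T_Q)\,J^2\,(\kappa\ell/\epsilon)^{O(1)}$.
\end{theorem}

\begin{corollary}[all synchronization instances]\label{cor:relative}
Let $Q=L_R$ for any given connection on any weighted graph. In time
$m(\log(2m)/\epsilon)^{O(1)}$ one can find $Y\in\St(d,r)^n$, with
$r\le(\log(2m)/\epsilon)^{O(1)}$, such that $F(Y)\le(1+\epsilon)F^\star$ with
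probability at least $1-1/m$.
\end{corollary}

This bound does not depend on the weights, the noise level or the spectral gap.
For $d=1$ the dual problem can be written as a packing SDP, so that special
case should also be within reach of \cite{PTZ,ALO}. The running times of those
solvers are polynomial in the inverse accuracy, and they do not give the next
result.

\begin{corollary}[certifiable instances]\label{cor:exact}
Let $Q$ be symmetric, and let $\kappa\ge1$ and a connected graph with total
weight $w_{\rm tot}$ and least weight $w_{\min}$ be given. Suppose that some
$Z\in\mathrm O(d)^n$ satisfies
\begin{equation}\label{eq:cert}
\kappa^{-1}L_{R^\star}\preceq S(Z)\preceq\kappa L_{R^\star},\qquad
R^\star_{ij}\triangleq Z_i^\top Z_j .
\end{equation}
Then for $0<\delta\le w_{\rm tot}$, from any starting point and in time
$(m+T_Q)\big(\kappa\log(2mw_{\rm tot}/\delta)\big)^{O(1)}$, one can find $Y$
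such that, with probability at least $1-1/m$,
\[
F(Y)\le F^\star+\delta,\qquad
\max_i\norm{Y_1^\top Y_i-Z_1^\top Z_i}_F^2\le n\kappa\delta/w_{\min}.
\]
\end{corollary}

Condition~\eqref{eq:cert} allows very poor connectivity. Take
$\mathrm{SO}(2)$ measurements on a unit-weight $n$-cycle with loop closure
error $|\varphi|\le\pi/2$, and let $Z$ spread this error evenly. The
generalized eigenvalues in \eqref{eq:cert} are
$\sin((\pi k+\varphi)/n)/\sin(\pi k/n)$ for $0<k<n$. Thus $\kappa=2$ is valid,
although the positive eigenvalues of $S(Z)$ span a ratio of order $n^2$.

The condition also survives the addition of any measurements consistent with
$Z$, because they add the same term to $S(Z)$ and to $L_{R^\star}$. This leads
to the following application.

\begin{corollary}[semirandom community detection]\label{cor:sbm}
Fix $c_1,c_2>0$ with $\sqrt{c_1}-\sqrt{c_2}>\sqrt2$. Split $[n]$ into two
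hidden halves. Join pairs independently, with probability $c_1\log n/n$ within
a half and $c_2\log n/n$ across. An adversary who sees everything may then add
any edges within the halves and delete any edges across. If the resulting graph
has $m'$ edges, the halves can be recovered exactly, with probability $1-o(1)$,
in time $(n+m')(\log n)^{O(1)}$.
\end{corollary}

This is the model of Feige and Kilian \cite{FK}. The threshold is optimal even
without an adversary \cite{ABH}, and the SDP is known to attain it \cite{HWX}.
Our contribution is the running time. For spectral methods, guarantees are
known against restricted adversaries \cite{BJKMMW}.

Assumption~\ref{ass} also controls Problem~\ref{prob:bm} at a fixed rank. It
therefore tells us what BCM alone achieves when it stops at a local minimum.

\begin{proposition}\label{prop:landscape}
Let $\epsilon\in(0,1]$ and $r\ge20\kappa d/\epsilon$. Every second-order
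critical point $Y$ of Problem~\ref{prob:bm} satisfies
$f(Y)\le(1+\epsilon)f^\star$.
\end{proposition}

\begin{remark}
The polynomial in Theorem~\ref{thm:main} has high degree, and we have not tried
to optimize it. For additive error and $d=1$, the dependence on $\epsilon$ in
\cite{LP} is better. The guarantee comes from the appended rows, so it gives no
rate for BCM alone. Corollary~\ref{cor:exact} applies to pose-graph costs with
the translations eliminated \cite{SESync}, but for those costs $\kappa$ need
not be small even without noise.
\end{remark}

\begin{thebibliography}{99}
\footnotesize
\bibitem{ABH} E.~Abbe, A.~S. Bandeira, G.~Hall. Exact recovery in the
stochastic block model. \emph{IEEE Trans. Inf. Theory}, 2016.
\bibitem{ALO} Z.~Allen-Zhu, Y.~T. Lee, L.~Orecchia. Using optimization to
obtain a width-independent, parallel, simpler, and faster positive SDP solver.
\emph{SODA}, 2016.
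\bibitem{AK} S.~Arora, S.~Kale. A combinatorial, primal-dual approach to
semidefinite programs. \emph{STOC}, 2007.
\bibitem{BJKMMW} A.~Bhaskara, A.~V. Jha, M.~Kapralov, N.~S. Manoj, D.~Mazzali,
W.~Wrzos-Kaminska. On the robustness of spectral algorithms for semirandom
stochastic block models. \emph{NeurIPS}, 2024.
\bibitem{Boumal} N.~Boumal. A Riemannian low-rank method for optimization over
semidefinite matrices with block-diagonal constraints. arXiv:1506.00575, 2015.
\bibitem{BM} S.~Burer, R.~D.~C. Monteiro. A nonlinear programming algorithm for
solving semidefinite programs via low-rank factorization. \emph{Math.
Program.}, 2003.
\bibitem{EOPV} M.~A. Erdogdu, A.~Ozdaglar, P.~A. Parrilo, N.~D. Vanli.
Convergence rate of block-coordinate maximization Burer-Monteiro method for
solving large SDPs. arXiv:1807.04428, 2018.
\bibitem{FK} U.~Feige, J.~Kilian. Heuristics for semirandom graph problems.
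\emph{J. Comput. Syst. Sci.}, 2001.
\bibitem{HWX} B.~Hajek, Y.~Wu, J.~Xu. Achieving exact cluster recovery
threshold via semidefinite programming. \emph{IEEE Trans. Inf. Theory}, 2016.
\bibitem{Hazan} E.~Hazan. Sparse approximate solutions to semidefinite
programs. \emph{LATIN}, 2008.
\bibitem{JBAS} M.~Journ\'ee, F.~Bach, P.-A. Absil, R.~Sepulchre. Low-rank
optimization on the cone of positive semidefinite matrices. \emph{SIAM J.
Optim.}, 2010.
\bibitem{KHJ} S.~P. Karimireddy, L.~He, M.~Jaggi. Learning from history for
Byzantine robust optimization. \emph{ICML}, 2021.
\bibitem{KLPSS} R.~Kyng, Y.~T. Lee, R.~Peng, S.~Sachdeva, D.~A. Spielman.
Sparsified Cholesky and multigrid solvers for connection Laplacians.
\emph{STOC}, 2016. arXiv:1512.01892.
\bibitem{LP} Y.~T. Lee, S.~Padmanabhan. An
$\widetilde O(m/\varepsilon^{3.5})$-cost algorithm for semidefinite programs
with diagonal constraints. \emph{COLT}, 2020.
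\bibitem{Ling} S.~Ling. Improved global landscape guarantees for low-rank
factorization in synchronization. arXiv:2601.20292, 2026.
\bibitem{LHXGY} H.~Liu, Y.~Huang, Y.~Xiao, D.~Ge, Y.~Ye. A unified framework
for convex low-rank SDP. arXiv:2612.03751, 2026.
\bibitem{MB} A.~D. McRae, N.~Boumal. Benign landscapes of low-dimensional
relaxations for orthogonal synchronization on general graphs. \emph{SIAM J.
Optim.}, 2024.
\bibitem{MMMO} S.~Mei, T.~Misiakiewicz, A.~Montanari, R.~I. Oliveira. Solving
SDPs for synchronization and MaxCut problems via the Grothendieck inequality.
\emph{COLT}, 2017.
\bibitem{PTZ} R.~Peng, K.~Tangwongsan, P.~Zhang. Faster and simpler
width-independent parallel algorithms for positive semidefinite programming.
arXiv:1201.5135, 2016.
\bibitem{EW} F.~Rakoto Endor, I.~Waldspurger. Benign landscape for
Burer-Monteiro factorizations of MaxCut-type semidefinite programs. Preprint,
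2024.
\bibitem{SESync} D.~M. Rosen, L.~Carlone, A.~S. Bandeira, J.~J. Leonard. A
certifiably correct algorithm for synchronization over the special Euclidean
group. \emph{WAFR}, 2016.
\bibitem{TH} Y.~Tian, J.~P. How. Spectral sparsification for
communication-efficient collaborative rotation and translation estimation.
\emph{IEEE Trans. Robotics}, 2024.
\bibitem{TKH} Y.~Tian, K.~Khosoussi, J.~P. How. Block-coordinate minimization
for large SDPs with block-diagonal constraints. arXiv:1903.00597, 2019.
\bibitem{Tropp} J.~A. Tropp. Column subset selection, matrix factorization, and
eigenvalue optimization. \emph{SODA}, 2009.
\bibitem{WCK} P.-W. Wang, W.-C. Chang, J.~Z. Kolter. The Mixing method:
low-rank coordinate descent for semidefinite programming with diagonal
constraints. arXiv:1706.00476, 2017.
\bibitem{ZB} Y.~Zhong, N.~Boumal. Near-optimal bounds for phase
synchronization. \emph{SIAM J. Optim.}, 2018.
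\end{thebibliography}

\appendix
\section{Proofs}

\begin{proof}[Lemma~\ref{lem:step}]
Write $L=L_R$, $\omega=\omega(g)$, and $P=\BDiag(P_i)$ with
$P_i=g_i^\top g_i$. For any $W$ and any edge,
\[
W_iP_iR_{ij}-W_jP_j
=W_iR_{ij}(R_{ij}^\top P_iR_{ij}-P_j)+(W_iR_{ij}-W_j)P_j .
\]
Also $\norm{R_{ij}^\top P_iR_{ij}-P_j}_F\le
2\norm g_\infty\norm{g_iR_{ij}-g_j}_2$. Hence
\[
\norm{WP}_L\le2\norm W_\infty\norm g_\infty\norm g_L+\norm g_\infty^2\norm W_L
\le2\omega\sqrt E\,\norm W_\infty+\omega\norm W_L .
\]
We have $\norm Y_\infty=1$ and $\norm Y_L^2\le f(Y)\le E$. By induction on $k$,
\begin{equation}\label{eq:powers}
\norm{YP^k}_L\le(2k+1)\omega^k\sqrt E,\qquad
\norm{gP^k}_L\le(2k+1)\omega^{k+1/2}\sqrt E .
\end{equation}
Computing $S(Y)$ from $K$ in place of $Q$ gives
\begin{equation}\label{eq:form}
gS(Y)g^\top=\norm g_K^2-\sum_ig_iY_i^\top(YK)_ig_i^\top
=\norm g_K^2-\langle YP,Y\rangle_K .
\end{equation}
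Since $|\langle V,W\rangle_K|\le\kappa\norm V_L\norm W_L$, the two terms are
bounded in absolute value by $\kappa\omega E$ and $3\kappa\omega E$. This
proves the first claim.

For $\omega\le\frac12$, expand $(I+P)^{-1/2}=\sum_ka_kP^k$, where $a_0=1$,
$a_1=-\frac12$ and $|a_k|\le1$. Then
\[
f(Y\oplus g)=\sum_{k,l\ge0}a_ka_l\langle YP^k,YP^l\rangle_K
+\sum_{k,l\ge0}a_ka_l\langle gP^k,gP^l\rangle_K .
\]
By \eqref{eq:form}, the terms with $k+l\le1$ in the first sum and $k=l=0$ in
the second add up to $f(Y)+gS(Y)g^\top$. By \eqref{eq:powers}, the remaining
terms total at most
\[
\kappa E\Big(\sum_{k+l\ge2}(2k+1)(2l+1)\omega^{k+l}
+\sum_{k+l\ge1}(2k+1)(2l+1)\omega^{k+l+1}\Big),
\]
which is at most $C_0\kappa\omega^2E$. \qed
\end{proof}

\begin{proof}[Lemma~\ref{lem:flat}]
The case $M=0$ is trivial, so let $M\ne0$. We treat linear solves as exact
until Step~6. Extend $N_t$ to real $t$ by linear interpolation, and put
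\[
H_t=N_t^{-1/2}MN_t^{-1/2},\qquad\Phi_t=\tr H_t^{2q},\qquad
\Sigma_t=N_t^{-1}(MN_t^{-1})^{2q}.
\]
The samples of round $t$ are centered Gaussians with covariance $\Sigma_t$, and
$\E\norm z_{N_t}^2=\Phi_t$. Both $\norm z^2_{N_t}$ and $\norm{z_i}_2^2$ are
nonnegative combinations of independent $\chi^2$ variables. There are
$e^{O(\ell)}$ sample means in total. Bernstein's inequality and a union bound
show that, with probability at least $1-e^{-\ell}/4$, in every round
\begin{equation}\label{eq:est}
\Big|\log\frac{\hat\Phi_t}{\Phi_t}\Big|\le\eta,\qquad
\tr(\Sigma_t)_{[i,i]}\
\begin{cases}\ge\theta\Phi_t/3&\text{if $i$ is marked,}\\
\le3\theta\Phi_t&\text{otherwise.}\end{cases}
\end{equation}
We condition on this event.

\smallskip\noindent\emph{Step 1: one round.}
Fix an integer $t$ and let $D=N_{t+1}-N_t$. For $\tau\in[t,t+1]$, put
$\Delta_\tau=N_\tau^{-1/2}DN_\tau^{-1/2}$. Since
$0\preceq D\preceq\alpha N_t$, we have $0\preceq\Delta_\tau\preceq\alpha I$.
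Let
\[
\psi_\tau=\tr(D\Sigma_\tau)=\tr(\Delta_\tau H_\tau^{2q})\ge0 .
\]
Differentiate each factor $N_\tau^{-1}$ in
$\Phi_\tau=\tr(MN_\tau^{-1})^{2q}$ and in $\Sigma_\tau$. With
Lemma~\ref{lem:trace}, this gives
\begin{equation}\label{eq:deriv}
\dot\Phi_\tau=-2q\psi_\tau,\qquad
\dot\psi_\tau=-\sum_{j=0}^{2q}
\tr(\Delta_\tau H_\tau^j\Delta_\tau H_\tau^{2q-j})
\ge-(2q+1)\alpha\psi_\tau=-\psi_\tau .
\end{equation}
Thus $\Phi_\tau$ is nonincreasing and $\psi_\tau\ge\psi_t/e$. Only marked
blocks contribute to $D$, so \eqref{eq:est} yields
\begin{equation}\label{eq:drop}
\log\frac{\Phi_t}{\Phi_{t+1}}\ge\frac{\Phi_t-\Phi_{t+1}}{\Phi_t}
\ge\frac{2q\theta}{3e}\sum_i(u_i^{t+1}-u_i^t).
\end{equation}

\smallskip\noindent\emph{Step 2: the budget and the window.}
We show by induction that $\sum_iu_i^t\le2B$. If this holds at $t$, then
$u_i^{t+1}\le4B=4nu_i^0$, so $N_{t+1}\preceq4nN_0$. We can write
$H_0=V^\top H_{t+1}V$ with $V=N_{t+1}^{1/2}N_0^{-1/2}$ and $\norm V_2^2\le4n$.
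Taking Schatten norms gives
\begin{equation}\label{eq:total}
\log(\Phi_0/\Phi_{t+1})\le2q\log4n .
\end{equation}
Summing \eqref{eq:drop} now gives
$\sum_i(u_i^{t+1}-u_i^0)\le3e\log(4n)/\theta\le B$, which completes the
induction.

It follows that each $u_i$ grows by a factor of at most $2n$. So each block is
marked at most $p/10$ times in the entire run. By \eqref{eq:total} and the
choice of $t_{\max}$, some window has $\log(\Phi_s/\Phi_{s+p})\le\eta$. By
\eqref{eq:est}, the chosen window has $\log(\Phi_s/\Phi_{s'})\le5\eta$. Writing
$\Phi=\Phi_{s'}$, we obtain
\begin{equation}\label{eq:window}
\rho(M,N_t)^{2q}\le\Phi_t\le e^{5\eta}\Phi\le\hat\rho^{2q}\le4\Phi,
\qquad s\le t\le s'.
\end{equation}

\smallskip\noindent\emph{Step 3: the vectors of a trial are close together.}
Write $\xi=\chi N_{s'}^{-1/2}$ with $\chi$ a standard Gaussian vector. Then
$\xi'=\frac12\chi(I\pm H_{s'}/\hat\rho)N_{s'}^{-1/2}$. By \eqref{eq:window},
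\begin{equation}\label{eq:cov}
\mathrm{Cov}(\xi')\preceq N_{s'}^{-1}\preceq N_\tau^{-1},
\qquad s\le\tau\le s'.
\end{equation}
Define $z^\tau=\xi'(MN_\tau^{-1})^q$ for all these $\tau$, and let $z=z^{s'}$.
Between integer times,
\[
\dot z^\tau N_\tau^{1/2}
=-\xi'N_\tau^{1/2}\sum_{j=1}^qH_\tau^j\Delta_\tau H_\tau^{q-j}.
\]
Lemma~\ref{lem:trace} gives
$\norm{H_\tau^j\Delta_\tau H_\tau^{q-j}}_F^2\le\alpha\psi_\tau$. Using
\eqref{eq:cov} and then \eqref{eq:deriv},
\[
\E\norm{\dot z^\tau}_{N_s}^2\le\E\norm{\dot z^\tau}_{N_\tau}^2
\le q^2\alpha\psi_\tau\le-\tfrac14\dot\Phi_\tau .
\]
By the Cauchy-Schwarz inequality and $\eta=\nu^2/p$,
\[
\E\max_{s\le t\le s'}\norm{z^t-z}_{N_s}^2\le\frac p4(\Phi_s-\Phi)
\le2\nu^2\Phi .
\]
Hence, with probability at least $0.99$,
\begin{equation}\label{eq:close}
\max_{s\le t\le s'}\norm{z^t-z}_{N_s}^2\le200\nu^2\Phi .
\end{equation}

\smallskip\noindent\emph{Step 4: the vector $z$ is almost an eigenvector.}
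Let $\lambda_a$ be the eigenvalues of $H_{s'}$. Both signs are tried, so we may
assume that $\sum_{\lambda_a>0}\lambda_a^{2q}\ge\Phi/2$ and that the trial uses
the sign $+$. In an eigenbasis, $y=zN_{s'}^{1/2}$ has independent centered
Gaussian coordinates with variances
$\frac14\lambda_a^{2q}(1+\lambda_a/\hat\rho)^2$. Split $y=y_++y_-$, where $y_+$
holds the coordinates with $\lambda_a\ge(1-\nu)\hat\rho$.

By the choice of $q$, the eigenvalues with $|\lambda_a|<(1-\nu)\hat\rho$
satisfy $\sum\lambda_a^{2q}\le4dn(1-\nu)^{2q}\Phi\le\nu\Phi$. The coordinates
with $\lambda_a\le-(1-\nu)\hat\rho$ have total variance at most
$\nu^2\Phi/4$. Therefore $\E\norm{y_-}_2^2\le2\nu\Phi$ and
$\E\norm{y_+}_2^2\ge\Phi/4$. Markov's inequality gives
$\norm{y_-}_2^2\le200\nu\Phi$ with probability at least $0.99$. The
Paley-Zygmund inequality gives $\norm{y_+}_2^2\ge\Phi/8$ with probability at
least $1/12$. On both events,
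\begin{equation}\label{eq:rayleigh}
zMz^\top\ge(1-C\nu)\hat\rho\norm y_2^2,\qquad
\norm z_{N_s}\le\norm y_2,\qquad\norm y_2^2\ge\Phi/8 .
\end{equation}

\smallskip\noindent\emph{Step 5: clipping.}
By \eqref{eq:cov}, $\mathrm{Cov}(z^t)\preceq\Sigma_t$. If $i$ is unmarked in a
round $t$ of the window, then $\E\norm{z_i^t}_2^2\le6\theta\Phi$ by
\eqref{eq:est} and \eqref{eq:window}. There are at most $np=e^{O(\ell)}$ such
pairs $(i,t)$. By Gaussian tail bounds, all of them satisfy
$\norm{z_i^t}_2\le\beta/2$ with probability at least $0.99$.

The events of Steps 3--5 hold together with probability at least
$\frac1{12}-0.03>\frac1{20}$. In that case Lemma~\ref{lem:clip} applies,
because each block is marked at most $p/10$ times. With \eqref{eq:close} and
\eqref{eq:rayleigh}, it shows that the clipped mean $g$ satisfies
\[
\norm g_\infty\le2\beta,\qquad\norm{g-z}_{N_s}\le C\nu\norm y_2 .
\]
Since $\rho(M,N_s)\le\hat\rho$, we deduce
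\[
gMg^\top\ge(1-C\nu)\hat\rho\norm y_2^2,\qquad
\norm g_{N_s}\le(1+C\nu)\norm y_2 .
\]
These constants are absolute. For small $c$ we therefore have
$gMg^\top\ge(1-\gamma)\rho(M,N_s)\norm g_{N_s}^2$, and also
$\norm g_{N_s}^2\ge gMg^\top/\hat\rho\ge\Phi/16$. After normalization,
$\norm g_\infty^2\le64\beta^2/\Phi\le C_1\ell^2/B$ for a suitable constant
$C_1$. So this vector is kept. With probability at least $1-e^{-\ell}/4$, one
of the $O(\ell)$ trials is of this kind. The returned vector then has all the
stated properties.

\smallskip\noindent\emph{Step 6: inexact solves and running time.}
Each $N_t$ is a sum of $O(m)$ explicit rank-one positive semidefinite terms
with bounded support. We can thus sample $\mathcal N(0,N_t)$ in time $O(m)$,
and one solve turns this into a sample $\xi$ of $\mathcal N(0,N_t^{-1})$.

Use the solver of \cite{KLPSS} with accuracy $\zeta=e^{-C\ell}$ and $O(\ell)$
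repetitions. Except with probability $e^{-\ell}/2$, all solves succeed and each
$\xi$ has squared norm $O(n\ell)$ in the norm from which it was drawn.
Multiplication by $MN_t^{-1}$ has operator norm
$\rho(M,N_t)\le\Phi_t^{1/2q}$ with respect to $\norm\cdot_{N_t}$. Also
$N_t\preceq N_{s'}$ within the window. Consequently, each computed sample and
each computed $z^t$ differs from its exact value by a vector $v$ with
\[
\norm v_{N_t}^2\le Cq^2\zeta^2n\ell\,\Phi_t,\qquad
\norm v_\infty^2\le(n/B)\norm v_{N_t}^2 .
\]
For a large constant in the exponent of $\zeta$, these are arbitrarily small
constant multiples of $\eta^2\Phi_t$ and $\theta\Phi_t$. So \eqref{eq:est}
still holds, \eqref{eq:close} holds with a larger absolute constant, and the
unmarked blocks have norm at most $\beta$. The argument uses nothing else about
the computed vectors.

The total number of solves, products with $M$ and other passes of cost $O(m)$
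is $(\ell/\gamma)^{O(1)}$. \qed
\end{proof}

\begin{proof}[Lemma~\ref{lem:descent}]
Write $S=S(Y)$. By the choice of $R^Y$, every edge satisfies
\[
\norm{R_{ij}-R_{ij}^Y}_F=\norm{Y_i(R_{ij}-R^Y_{ij})}_F
\le2\norm{Y_iR_{ij}-Y_j}_F .
\]
Since $\norm Y_{L_R}^2\le E$, it follows that for every $W$,
\begin{equation}\label{eq:compare}
\big|\,\norm W_{L_R}-\norm W_{L_{R^Y}}\big|\le2\sqrt E\,\norm W_\infty .
\end{equation}
Both $h$ and $g$ have $L_{R^Y}$-seminorm at most one. So Lemma~\ref{lem:flat}
and \eqref{eq:compare} give
\begin{equation}\label{eq:omega}
\omega(h)E\le2+9E\norm h_\infty^2\le11C_1\ell^2=\frac b{8\kappa},\qquad
\omega(g)E\le\frac b{8\kappa\gamma}.
\end{equation}
By Lemmas~\ref{lem:flat} and~\ref{lem:step},
$\rho(S,N)\le2|hSh^\top|\le8\kappa\,\omega(h)E\le b$. Hence
$M\triangleq N-S/b\succeq0$.

Let $Z^\top Z$ solve Problem~\ref{prob:sdp}, and let $N'=N+D_{u'}$. We have
$\norm Z_\infty=1$ and $\norm Z_{L_R}^2\le f^\star\le E$. By
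\eqref{eq:compare} and the two budgets,
\[
\norm Z_N^2\le(9+2d)E,\qquad
\norm Z_{N'}^2\le\norm Z_N^2+2d\gamma E\le12dE .
\]
By \eqref{eq:gap} and the choice of $\gamma$,
\[
\tr(ZMZ^\top)=\norm Z_N^2+\frac{f(Y)-f^\star}b
\ge\norm Z_N^2+50d\gamma E\ge(1+4\gamma)\norm Z_{N'}^2 .
\]
Thus $\rho(M,N')\ge1+4\gamma$. Since $M\succeq0$, the second call gives
$gMg^\top\ge(1-\gamma)(1+4\gamma)\ge1+\gamma$. As $\norm g_N\le1$,
\[
gSg^\top=b\,(\norm g_N^2-gMg^\top)\le-b\gamma .
\]
Finally, \eqref{eq:omega} gives $\omega(\sigma g)\le\gamma^2/(8C_0)$. By
Lemma~\ref{lem:step},
\[
f(Y\oplus\sigma g)-f(Y)\le-\frac{\kappa\gamma^4E}{C_0}
+\frac{\kappa\gamma^4E}{64C_0}\le-\frac{\gamma^4E}{2C_0}.
\]
BCM steps cannot increase $f$. \qed
\end{proof}

\begin{proof}[Theorem~\ref{thm:main}]
For a large constant in the definition of $\ell$, we have
$\ell\ge\log(2dm/\gamma)$, and the number $O(J\gamma^{-4})$ of calls to
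\textsc{Flat} is at most $e^\ell/m$. So all calls succeed with probability at
least $1-1/m$. The value of $f$ never increases.

Consider a stage with scale $E$ that starts with $f(Y)\le E$. Since $f\ge0$,
the decrease in Lemma~\ref{lem:descent} cannot occur in all iterations of the
stage. The stage therefore ends with $f(Y)\le f^\star+\epsilon E/4$. If it ends
with $f(Y)>E/2$, then $f^\star\ge E/4$, and $f(Y)\le(1+\epsilon)f^\star$ holds
from then on. Otherwise the next stage again starts with $f(Y)$ at most its
scale. If the second alternative occurs in all $J$ stages, the final value is
at most $2^{-J}E_0\le\delta$.

Each iteration appends at most one row, so $r=O(J\gamma^{-4})$. Computing
$R^Y$, $\Lambda_i(Y)$, $Y\oplus\sigma g$ and its cost takes time
$O(r(m+T_Q))$. A product with $S(Y)$ or with $N-S(Y)/b$ takes time $O(m+T_Q)$.
The running time now follows from Lemma~\ref{lem:flat}. \qed
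\end{proof}

\begin{proof}[Corollary~\ref{cor:relative}]
Take $\Theta=0$ and $\kappa=1$, so that $f=F$. Choose $Y^0\in\mathrm O(d)^n$
with zero residual on a maximum-weight spanning forest. Let $Z^\top Z$ be
optimal. For an edge $(i,j)$ outside the forest, let $\tilde R$ be the product
of the measurements along the forest path from $i$ to $j$. Then
\[
\norm{Y_i^0R_{ij}-Y_j^0}_F=\norm{R_{ij}-\tilde R}_F
=\norm{Z_iR_{ij}-Z_i\tilde R}_F .
\]
The right side is at most the sum of the residual norms of $Z$ around the cycle
closed by $(i,j)$. This cycle has at most $n$ edges, each of weight at least
$w_{ij}$. By Cauchy-Schwarz, the edge contributes at most $nF^\star$ to
$F(Y^0)$. Hence $F(Y^0)\le mnF^\star$. If $F(Y^0)=0$, we are done. Otherwise
apply Theorem~\ref{thm:main} with $E_0=F(Y^0)$ and
$\delta=E_0/(mn)\le F^\star$. \qed
\end{proof}

\begin{proof}[Corollary~\ref{cor:exact}]
Assumption~\ref{ass} holds with weights $w_{ij}/\kappa$, constant $\kappa^2$,
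connection $R^\star$ and $K=S(Z)$. By \eqref{eq:gap}, $f(Y)=F(Y)-F(Z)\ge0$. So
$Z^\top Z$ is optimal and $f^\star=0$. Theorem~\ref{thm:main}, with
$\epsilon=1$ and $E_0=4d\kappa w_{\rm tot}$, gives $f(Y)\le\delta$ in the
stated time. By \eqref{eq:cert},
\[
\sum_{(i,j)\in\mathcal E}w_{ij}\norm{Y_iZ_i^\top-Y_jZ_j^\top}_F^2
\le\kappa\delta .
\]
Summing along a path gives
$\norm{Y_iZ_i^\top-Y_1Z_1^\top}_F^2\le n\kappa\delta/w_{\min}$. To conclude,
note that $Y_1^\top Y_i-Z_1^\top Z_i=Y_1^\top(Y_iZ_i^\top-Y_1Z_1^\top)Z_i$.
\qed
\end{proof}

\begin{proof}[Corollary~\ref{cor:sbm}]
Here $d=1$. Let $Z\in\{\pm1\}^n$ encode the halves. Let $A^0$ and $A$ be the
adjacency matrices before and after the adversary acts. Set
$Q=\mu\mathbf1^\top\mathbf1-A$ with $\mu=(\log n)^2/n$, so that
$T_Q=O(n+m')$. As the graph, take the observed edges together with those of a
bounded-degree expander on $[n]$, all with weight one. With
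$\Pi=I-\mathbf1^\top\mathbf1/n$, the expander's Laplacian satisfies
$c\Pi\preceq L_{\rm exp}\preceq C\Pi$.

Let $L_{\rm in}$ and $L_{\rm out}$ be the ordinary Laplacians of the observed
edges within and across the halves. Since $Z\perp\mathbf1$, conjugation by
$\mathrm{diag}(Z)$ turns $S(Z)$ and $L_{R^\star}$ into
\[
S'=L_{\rm in}-L_{\rm out}+\mu Z^\top Z,\qquad
L'=L_{\rm in}+L_{\rm out}+L_{\rm exp}.
\]
As $\mu Z^\top Z\preceq(\log n)^2\Pi$, we have $S'\preceq C(\log n)^2L'$.

Hajek, Wu and Xu \cite{HWX} prove that, under our condition on $c_1,c_2$ and
with probability $1-o(1)$,
\[
\min_i\sum_jA^0_{ij}Z_iZ_j\ge\frac{\log n}{\log\log n},\qquad
\norm{A^0-\E A^0}_2=O(\sqrt{\log n}).
\]
On vectors orthogonal to $Z$, the quadratic form of
$\mu\mathbf1^\top\mathbf1-\E A^0$ is nonnegative for large $n$. Also
$ZS(Z)=0$. Hence, before the adversary acts, $S'\succeq\Pi$. At that point all
degrees are $O(\log n)$ with probability $1-o(1)$, so
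$L'\preceq O(\log n)\Pi$.

Deleting an edge across the halves increases $S'$ and decreases $L'$. Adding
edges within the halves adds the same Laplacian $L_{\rm add}$ to both. So after
the adversary acts,
\[
L'\preceq O(\log n)\Pi+L_{\rm add}\preceq O(\log n)\,S' .
\]
Thus \eqref{eq:cert} holds with $\kappa=(\log n)^3$ for large $n$. Apply
Corollary~\ref{cor:exact} with $\delta=1/(2n\kappa)$. The sign of
$Y_1^\top Y_i$ then equals $Z_1Z_i$ for every $i$. \qed
\end{proof}

\begin{proof}[Proposition~\ref{prop:landscape}]
We test the Hessian along a random tangent vector, as in \cite{MMMO,MB}.
Second-order criticality gives $\tr(US(Y)U^\top)\ge0$ for every tangent vector
$U$ \cite{Boumal}. Let $Z^\top Z$ be optimal, let $\Gamma$ be a standard
Gaussian matrix with $r$ rows, and put $U_i=(I_r-Y_iY_i^\top)\Gamma Z_i$. With
$V_i=\mathrm{vec}(Y_iY_i^\top)\otimes Z_i$, where $\mathrm{vec}$ stacks the
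entries into a column,
\[
\E\,U^\top U=(r-2d)Z^\top Z+V^\top V,\qquad V_i^\top V_i=dI_d .
\]
Applying \eqref{eq:gap} to $Z^\top Z$ and to $V^\top V/d$ gives
\[
(r-2d)(f(Y)-f^\star)\le\norm V_K^2-d\,f(Y)\le\kappa\norm V_{L_R}^2 .
\]
Since $\norm{Y_iY_i^\top-Y_jY_j^\top}_F\le2\norm{Y_iR_{ij}-Y_j}_F$, we have
\[
\norm V_{L_R}\le\sqrt d\,\big(\norm Z_{L_R}+2\norm Y_{L_R}\big)
\le3\sqrt{d\,f(Y)} .
\]
As $r-2d\ge18\kappa d/\epsilon$, we get $f(Y)-f^\star\le\epsilon f(Y)/2$. This
implies the claim. \qed
\end{proof}

\section{Miscellaneous Lemmas}
The first lemma is a standard trace inequality.

\begin{lemma}\label{lem:trace}
Let $H$ be symmetric and $0\preceq\Delta\preceq\alpha I$. For integers
$0\le j\le2q$,
\[
|\tr(\Delta H^j\Delta H^{2q-j})|\le\alpha\tr(\Delta H^{2q}).
\]
\end{lemma}
\begin{proof}
Work in an eigenbasis of $H$, with eigenvalues $\lambda_a$. The left side is at
most $\sum_{a,a'}\Delta_{aa'}^2|\lambda_a|^j|\lambda_{a'}|^{2q-j}$. By the
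weighted AM-GM inequality and the symmetry of $\Delta$, this is at most
$\sum_{a,a'}\Delta_{aa'}^2\lambda_a^{2q}=\tr(\Delta^2H^{2q})$. Finally,
$\Delta^2\preceq\alpha\Delta$. \qed
\end{proof}

\begin{lemma}\label{lem:clip}
Let $N=L_R+D_u$ for any connection $R$ and any $u\ge0$. Let
$z,z^1,\dots,z^p$ be vectors. Suppose that for each $i$, the bound
$\norm{z_i^t}_2\le\beta$ holds for at least $9p/10$ values of $t$. After $k$
iterations of \eqref{eq:clip} from $g=0$,
\[
\norm g_\infty\le2\beta,\qquad
\norm{g-z}_N\le5^{-k}\norm z_N+\tfrac52\max_t\norm{z^t-z}_N .
\]
\end{lemma}
\begin{proof}
Suppose that $\norm g_\infty\le2\beta$. The next iterate $g'$ is the average of
the vectors $v^t$ given by $v_i^t=g_i+\clip(z_i^t-g_i)$. If
$\norm{z_i^t}_2\le\beta$, no clipping occurs and $v_i^t=z_i^t$. In every case
$\norm{v_i^t}_2\le5\beta$. Hence $\norm{g'}_\infty\le\beta+\beta/2$, and the
first claim follows by induction.

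For an edge $(i,j)$, write $\nabla x=x_iR_{ij}-x_j$. For at least $4p/5$ values
of $t$, neither endpoint is clipped, and then $\nabla v^t=\nabla z^t$. For all
$t$ we have $z_i^t-v_i^t=(\mathrm{id}-\clip)(z_i^t-g_i)$. The map
$\mathrm{id}-\clip$ commutes with orthogonal matrices. It is $1$-Lipschitz,
because $\clip$ is the projection onto a convex set. For the remaining values
of $t$, this gives
\[
\norm{\nabla(v^t-z^t)}_2\le\norm{\nabla(z^t-g)}_2
\le\norm{\nabla(z^t-z)}_2+\norm{\nabla(g-z)}_2 .
\]
Averaging over $t$,
\[
\norm{\nabla(g'-z)}_2\le\frac15\norm{\nabla(g-z)}_2
+\frac2p\sum_t\norm{\nabla(z^t-z)}_2 .
\]
The same argument applies with $\nabla x=x_i$ for a vertex $i$. Minkowski's
inequality, with weights $w_{ij}$ on edges and $u_i$ on vertices, now yields
\[
\norm{g'-z}_N\le\tfrac15\norm{g-z}_N+2\max_t\norm{z^t-z}_N .
\]
Iterating this bound proves the second claim. \qed
\end{proof}

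\end{document}
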